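# MEAN VALUE INEQUALITIES WITH CONTINUOUS SELECTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We show that the point furnished by the multidirectional mean value inequality can be chosen, up to an arbitrarily small error, as a continuous function of the base point. The theorem holds in any Banach space, for continuous functions satisfying a pointwise condition. For a Fréchet differentiable function this condition involves only the derivative, which need be neither continuous nor locally bounded. We give three applications. The Clarke–Ledyaev inequality for two bounded convex sets, one of them compact, holds for Fréchet differentiable functions without any focal point; if both sets are compact, it holds for Lipschitz functions with the Michel–Penot subdifferential. Fréchet differentiable functions have Palais–Smale sequences at their mountain pass and linking levels. In $\mathbb R^n$, the graph of an everywhere differentiable solution of a first-order equation with a $C^1$ Hamiltonian, convex or not, is a union of characteristics.

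**RÉSUMÉ.** Nous démontrons une version avec sélection continue de l'inégalité multidirectionnelle des accroissements finis, sans supposer la dérivée continue. Elle s'applique à la comparaison sur deux convexes, au principe du minimax et à la méthode des caractéristiques.

## 1. INTRODUCTION

A mean value inequality turns infinitesimal descent into descent over a finite distance. Let $f$ be Fréchet differentiable, let $D$ be a bounded convex set of directions, and suppose that

$$\inf_{d\in D}\langle f'(z),d\rangle\le\rho\quad\text{for all } z. \tag{1.1}$$

The multidirectional inequality of Clarke and Ledyaev [5, Theorems 4.1 and 6.1] then provides, for each $x$ and $\epsilon>0$, a point $y\in x+D$ such that

$$f(y)\le f(x)+\rho+\epsilon .$$

We ask whether $y$ can be made to depend continuously on $x$. This is what is needed whenever descent is to be combined with a topological argument.

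If $f'$ is continuous, one obtains $y$ by integrating a field of descent directions. This works because a direction that is good at one point is good nearby. The same property underlies the mountain pass theorem of Ambrosetti and Rabinowitz [1], and its extensions to norm-to-weak\* continuous derivatives [8] and to Clarke's generalized gradient [3]. It also underlies the inequality of [4] (see also [12]), which compares the values of a Lipschitz function on two sets by means of a generalized gradient.

For a merely differentiable function this property fails, and a generalized gradient may be far from every value of $f'$. Variational arguments still apply, but they give no continuity in $x$. Accordingly, the two-set inequality for differentiable functions in [5, Theorem 7.1] assumes a *focal point*, which reduces the problem to a single base point.

Our main theorem shows that (1.1) alone yields a continuous choice of $y$, provided that $D$ is enlarged by $\epsilon$. It also covers nonsmooth continuous functions. The nearest earlier results known to us are of two kinds. The theorems of Malý [14] and Saint Raymond [18] establish other topological properties of discontinuous derivatives. The metric critical point theory of [2, 6, 9, 11] takes the existence of continuous descent as a definition.

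The theorem is stated and proved in Section 2. Section 3 gives its infinitesimal form and a minimax principle. Section 4 treats the two-set problem, and Section 5 the method of characteristics. Section 6 shows that proximal subgradients and Gâteaux derivatives do not suffice, and that the minimax principle need not produce an exact critical point.

Throughout, $E$ is a real Banach space with closed unit ball $B$, and $[X,Y]$ is the convex hull of $X\cup Y$. Let $f$ be continuous on an open set $\Omega\subset E$. For $z\in\Omega$ and $d\in E$, we denote by $f^\diamond(z;d)\in[-\infty,\infty]$ the infimum of the numbers $a$ such that

$$f(y+td)-f(y)\le at+o(t+\|y-z\|)\qquad (y\to z,\ t\downarrow0).$$

If $f$ is Fréchet differentiable at $z$, then $f^\diamond(z;d)=\langle f'(z),d\rangle$. If $f$ is Lipschitz near $z$, then $f^\diamond(z;d)$ is at most Clarke's directional derivative, which corresponds to the stricter error term $o(t)$.

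## 2. THE MAIN RESULT

Let $\Omega\subset E$ be open and $f:\Omega\to\mathbb R$ continuous. Let $D\subset E$ be nonempty, bounded and convex, and let $\rho\in\mathbb R$.

**Theorem 2.1.** *Suppose that*

$$\inf_{d\in D}f^\diamond(z;d)\le\rho\quad\text{for all } z\in\Omega. \tag{2.1}$$

*Given $\epsilon>0$, let $W$ be the set of $(x,t)\in\Omega\times[0,\infty)$ for which $[x,x+tD]+\epsilon tB\subset\Omega$. Then there is a continuous map $\eta:W\to\Omega$ such that*

$$\eta(x,t)\in x+tD+\epsilon tB,\qquad f(\eta(x,t))\le f(x)+(\rho+\epsilon)t. \tag{2.2}$$

Taking $t=1$ and passing to the contrapositive gives a mean value inequality.

**Corollary 2.1.** *Let $X\subset E$, $r\in\mathbb R$ and $\epsilon>0$. Let $f$ be Fréchet differentiable on an open set $\Omega\supset X+[0,D]+\epsilon B$. Suppose that for every continuous $v:X\to D+\epsilon B$ there is an $x\in X$ with $f(x+v(x))-f(x)>r+\epsilon$. Then there exists $z\in\Omega$ such that*

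$$\langle f'(z),d\rangle>r\quad\text{for all } d\in D.$$

Here is the idea of the proof. Suppose that some $k$-dimensional family of points cannot be made to descend for time $s$. Then some family cannot descend for time $s/2$, with the same relative error. Cut that family into small simplices. By induction on $k$, their boundaries descend with as small an error as we please, so the obstruction lies in a single simplex. Repeating these steps, as in Goursat's bisection argument, we obtain obstructed families shrinking to one point. Near that point a translation removes the obstruction. The extensions over skeleta and the use of nerves are standard devices of selection theory; see [7, 15].

*Proof of Theorem 2.1.* We may assume $\epsilon\le1$. Fix $L\ge1$ with $D\subset LB$. For $x,y\in\Omega$ and $t\ge0$, put

$$\omega(x,y;t):=\max\{\operatorname{dist}(y-x,tD),\ f(y)-f(x)-\rho t\}.$$

This function is continuous and nonnegative, and $\omega(x,x;0)=0$. Since $sD+tD=(s+t)D$, we have

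$$\omega(x,z;s+t)\le\omega(x,y;s)+\omega(y,z;t). \tag{2.3}$$

Moreover,

$$\|y-x\|\le Lt+\omega(x,y;t), \tag{2.4}$$

$$|\omega(x,y;t)-\omega(x',y;t')|\le\|x-x'\|+|f(x)-f(x')|+(L+|\rho|)|t-t'|. \tag{2.5}$$

Write $\mu(A)$ for the distance from a set or point $A$ to $E\setminus\Omega$, with $\mu=\infty$ if $\Omega=E$.

All maps below are continuous, and all polyhedra are compact. Let $P$ be a polyhedron and $\varphi:P\to\Omega$. A *motion* of $\varphi$ of duration $T$ is a map $H:P\times[0,T]\to\Omega$ with $H(\cdot,0)=\varphi$. Its *cost* is

$$\max_{p,t}\ \omega(\varphi(p),H(p,t);t).$$

Let $\operatorname{def}(\varphi,T)$ be the infimum of these costs. We shall first prove, for every $k$, the assertion

$$(A_k)\qquad \operatorname{def}(\varphi,T)=0\quad\text{whenever }\dim P\le k\text{ and }\mu(\varphi(P))>LT.$$

Let $\Delta$ be a simplex and $\theta:\Delta\to(0,T]$ a map. The set

$$J:=(\Delta\times\{0\})\cup(\partial\Delta\times[0,1])$$

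is a polyhedron of the same dimension as $\Delta$. For a map $H$ from $J$ or from $\Delta\times[0,1]$ into $\Omega$, put

$$|H|:=\max\ \omega\bigl(H(q,0),H(q,u);u\theta(q)\bigr),$$

the maximum being over the domain of $H$.

**Lemma 1.** *For any $\beta>0$, each map $\psi:J\to\Omega$ extends to a map $H:\Delta\times[0,1]\to\Omega$ with $|H|<|\psi|+\operatorname{def}(\psi,T)+\beta$.*

Choose a motion $\Psi$ of $\psi$ of duration $T$ and cost less than $\operatorname{def}(\psi,T)+\beta/2$. Let $b$ be the barycenter of $\Delta$, and let $h\ge2$. Radial projection from $(b,h)$ is a retraction $(q,u)\mapsto(q',u')$ of $\Delta\times[0,1]$ onto $J$. It satisfies $u'\le u$ and $|q'-q|\le\operatorname{diam}\Delta/(h-1)$. Set

$$H(q,u):=\Psi\bigl((q',u'),(u-u')\theta(q)\bigr).$$

Then $H=\psi$ on $J$, and (2.3) gives

$$\omega\bigl(H(q,0),H(q,u);u\theta(q)\bigr)<\omega\bigl(\psi(q,0),\psi(q',u');u'\theta(q)\bigr)+\operatorname{def}(\psi,T)+\beta/2 .$$

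For large $h$, replacing $q$ by $q'$ in the first term on the right changes it by less than $\beta/2$. This holds uniformly, by (2.5) and uniform continuity on $\Delta$. After the replacement that term is at most $|\psi|$, which proves the lemma.

In the next two lemmas, $0<\lambda\le1/2$.

**Lemma 2.** *If $\operatorname{def}(\varphi,2s)>2\lambda s$, there is a map $\psi:P\to\Omega$ with $\operatorname{def}(\psi,s)>\lambda s$ and $\|\psi-\varphi\|_\infty\le(L+2\lambda)s$.*

If $\operatorname{def}(\varphi,s)>\lambda s$, take $\psi=\varphi$. Otherwise $\varphi$ has a motion $H$ of duration $s$ and cost

$$\kappa<\min\{2\lambda s,\ \operatorname{def}(\varphi,2s)-\lambda s\}.$$

Put $\psi=H(\cdot,s)$. Concatenating motions and using (2.3), we find $\operatorname{def}(\varphi,2s)\le\kappa+\operatorname{def}(\psi,s)$. This gives the first conclusion, and (2.4) gives the second.

**Lemma 3.** *Assume $(A_{k-1})$. Suppose that $\dim P\le k$, $\mu(\varphi(P))>Ls$ and $\operatorname{def}(\varphi,s)>\lambda s$. Then there are a $k$-dimensional polyhedron $J$, a map $\psi:J\to\Omega$ and a point $a\in\varphi(P)$ such that*

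$$\operatorname{def}(\psi,s)>\lambda s,\qquad \psi(J)\subset a+3LsB .$$

Choose $\beta\in(0,s)$ with $\operatorname{def}(\varphi,s)>\lambda s+2\beta$. Subdivide $P$ so that the image of each simplex has diameter less than $s$. By $(A_{k-1})$, the restriction of $\varphi$ to the $(k-1)$-skeleton has a motion $G$ of duration $s$ and cost less than $\beta$. (For $k=0$ this skeleton is empty.)

For each $k$-simplex $\Delta$, define $\psi_\Delta$ on the corresponding set $J$ by $\psi_\Delta(q,0)=\varphi(q)$, and by $\psi_\Delta(q,u)=G(q,us)$ for $q\in\partial\Delta$. With $\theta\equiv s$ we have $|\psi_\Delta|<\beta$.

If $\operatorname{def}(\psi_\Delta,s)\le\lambda s$ held for every $\Delta$, the extensions given by Lemma 1 would combine with $G$ into a motion of $\varphi$ of cost less than $\lambda s+2\beta$. This is impossible, so $\operatorname{def}(\psi_\Delta,s)>\lambda s$ for some $\Delta$. By (2.4), the image of $\psi_\Delta$ lies within $s+Ls+\beta\le3Ls$ of any point $a\in\varphi(\Delta)$. Lemma 3 follows.

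**Lemma 4.** *The assertion $(A_k)$ holds for every $k$.*

The assertion $(A_{-1})$ is vacuous. Suppose that $(A_{k-1})$ holds and that $(A_k)$ fails for $\varphi$ and $T$. Choose $\lambda\in(0,1/2]$ so small that

$$\operatorname{def}(\varphi,T)>\lambda T,\qquad \mu(\varphi(P))>(L+2\lambda)T .$$

Repeated use of Lemma 2 makes the duration as small as we wish, while moving the map by at most $(L+2\lambda)T$ in total. We thus obtain $\varphi_0$ and $s_0>0$ with

$$\operatorname{def}(\varphi_0,s_0)>\lambda s_0,\qquad\mu(\varphi_0(P))>9Ls_0 .$$

Put $s_j=2^{-j}s_0$, and apply Lemmas 3 and 2 alternately. This yields maps $\varphi_j$ on polyhedra of dimension at most $k$, and points $a_j\in\operatorname{im}\varphi_j$, such that

$$\operatorname{def}(\varphi_j,s_j)>\lambda s_j,\qquad \operatorname{im}\varphi_{j+1}\subset a_j+4Ls_jB. \tag{2.6}$$

At every stage $\operatorname{im}\varphi_{j+1}\subset a_0+8Ls_0B$. Hence $\mu(\operatorname{im}\varphi_{j+1})>Ls_0$, and the construction can continue.

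By completeness, $a_j$ converges to a point $z\in a_0+8Ls_0B\subset\Omega$, and $\|z-a_j\|\le8Ls_j$. Therefore

$$\operatorname{im}\varphi_j\subset z+24Ls_jB\qquad(j\ge1).$$

By (2.1), there is $d\in D$ with $f^\diamond(z;d)<\rho+\lambda/2$. The motion $(p,t)\mapsto\varphi_j(p)+td$ of duration $s_j$ then has cost at most $\lambda s_j/2+o(s_j)$. For large $j$ this contradicts (2.6), and Lemma 4 is proved.

We now pass from polyhedra to the metric space

$$W_0:=\{(x,t)\in\Omega\times(0,\infty):4Lt\le\mu(x)\}.$$

**Lemma 5.** *There is a map $\eta_0:W_0\to\Omega$ with $\omega(x,\eta_0(x,t);t)<\epsilon t/2$.*

Let $\beta=\epsilon/100$. About each $(x_0,t_0)\in W_0$, choose an open ball $V\subset\Omega\times(0,\infty)$ such that the right side of (2.5) is less than $\beta t_0$ for any two points of $V$. By paracompactness, $W_0$ has a locally finite cover by nonempty open sets $U_i$ such that, for each $w\in W_0$, the union of the $U_i$ containing $w$ lies in one of these balls.

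Let $\mathcal N$ be the nerve of this cover, with the weak topology, and let $\pi:W_0\to\mathcal N$ be the map defined by a subordinate partition of unity. Choose $w_i\in U_i$. Let $(\varphi,\theta):\mathcal N\to E\times\mathbb R$ be affine on each simplex and send the vertex $i$ to $w_i$. By convexity, each simplex is mapped into one of the balls $V$.

Put $\epsilon_k=(1-2^{-k-1})\epsilon/4$ and $T_\Delta=\max_\Delta\theta$. We construct $H:\mathcal N\times[0,1]\to\Omega$ skeleton by skeleton, so that $H(\cdot,0)=\varphi$ and

$$|H|\le\epsilon_kT_\Delta\quad\text{over each $k$-simplex }\Delta .$$

Suppose that $H$ is defined over the proper faces of $\Delta$, and let $\psi$ be its restriction to $J$. Then $|\psi|\le\epsilon_{k-1}T_\Delta$. Let $(x_0,t_0)$ be the center of a ball $V$ containing the image of $\Delta$. By (2.4), the set $\psi(J)$ lies within

$$\beta t_0+(L+\tfrac14)(1+\beta)t_0<2Lt_0$$

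of $x_0$. Thus $\mu(\psi(J))\ge2Lt_0>LT_\Delta$, and Lemma 4 gives $\operatorname{def}(\psi,T_\Delta)=0$. Lemma 1 now supplies the extension over $\Delta$.

Set $\eta_0(w)=H(\pi(w),1)$. This map is continuous, because locally $\pi$ takes its values in a finite subcomplex. For $w=(x,t)$, one ball $V$ contains both $w$ and the image of a simplex containing $\pi(w)$. By (2.5),

$$\omega(x,\eta_0(w);t)\le\tfrac{\epsilon}{4}(1+\beta)t_0+\beta t_0<\epsilon t/2 .$$

This proves Lemma 5.

Put $\eta_0(x,0)=x$; the extended map is continuous by (2.4). Fix an integer $N\ge8L/\epsilon$. For $(x,t)\in W$, define

$$x_0=x,\qquad x_{j+1}=\eta_0(x_j,t/N)\quad(0\le j<N).$$

Inductively, $x_j\in x+(jt/N)\bigl(D+(\epsilon/2)B\bigr)$. Hence $\mu(x_j)\ge\epsilon t/2\ge4Lt/N$, so each step is defined. The map $\eta(x,t):=x_N$ is continuous and satisfies (2.2). $\square$

**Remark 2.1.** Hypothesis (2.1) was used only at the end of Lemma 4. There it is enough to know the following: for each $z\in\Omega$ and $\lambda>0$, and all small $s$, the inclusion of $z+sB$ in $\Omega$ admits a motion of duration $s$ and cost at most $\lambda s$. This pointwise condition is also implied by (2.2). It is therefore necessary and sufficient for the conclusion of the theorem to hold for every $\epsilon$.

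## 3. AN INFINITESIMAL VERSION AND THE MINIMAX PRINCIPLE

The *weak slope* $|df|(x)$ of [6, 9, 11] is the supremum of those $\sigma\ge0$ for which there are $\delta>0$ and a continuous map $H$ on $(x+\delta B)\times[0,\delta]$ with

$$\|H(y,t)-y\|\le t,\qquad f(H(y,t))\le f(y)-\sigma t. \tag{3.1}$$

We compare it with the pointwise quantity

$$m(z):=-\inf_{d\in B}f^\diamond(z;d)\ \ge0 ,$$

which equals $\|f'(z)\|$ wherever $f$ is Fréchet differentiable.

**Theorem 3.1.** *If $f$ is continuous near $x$, then*

$$|df|(x)\ge\lim_{\delta\downarrow0}\ \inf_{z\in x+\delta B}m(z).$$

*Equality holds if $f$ is Fréchet differentiable near $x$.*

*Proof.* Let $\sigma>0$ be less than the right side. Apply Theorem 2.1 on a small ball about $x$, with $D=B$ and $\rho=-\sigma$. The map $H(y,t)=\eta(y,t/(1+\epsilon))$ shows that $|df|(x)\ge(\sigma-\epsilon)/(1+\epsilon)$. This gives the inequality. Conversely, (3.1) forces $\|f'(y)\|\ge\sigma$ at every point $y$ near $x$ at which $f$ is Fréchet differentiable. $\square$

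Next let $M$ be a topological space, $M_0\subset M$, and $\gamma_0:M_0\to E$. Let $\Gamma$ be the set of continuous maps $M\to E$ that extend $\gamma_0$, and put

$$c:=\inf_{\gamma\in\Gamma}\ \sup_M f\circ\gamma .$$

This setting includes the mountain pass, saddle point and linking theorems. For $C^1$ functions, the following is a form of the general minimax principle [20, Theorem 2.8].

**Theorem 3.2.** *Let $f:E\to\mathbb R$ be continuous, let $c$ be finite, and let $\epsilon,\delta>0$. Suppose that $f\circ\gamma_0\le c-\epsilon$, and that $\gamma\in\Gamma$ satisfies $f\circ\gamma\le c+\epsilon$. Then there exists $z$ with*

$$|f(z)-c|\le3\epsilon,\qquad\operatorname{dist}(z,\gamma(M))\le2\delta,\qquad m(z)\le2\epsilon/\delta .$$

*Proof.* Replacing $f(z)$ by $(f(\delta z)-c)/\epsilon$, we may assume $c=0$ and $\epsilon=\delta=1$. Put $S=\gamma(M)$, and suppose that there is no such $z$. In $E\times\mathbb R$, with the maximum norm, consider

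$$\Omega=\{z:\operatorname{dist}(z,S)<2\}\times(-2,2),\qquad D=B\times\{-2\},$$

$$g(z,\tau)=\min\{1,\max\{0,f(z)-\tau\}\}.$$

We claim that $g$ satisfies (2.1) with $\rho=0$. If $f(z)-\tau\notin[0,1]$, then $g$ is constant near $(z,\tau)$. Otherwise $|f(z)|\le3$, so $f^\diamond(z;d)<-2$ for some $d\in B$. Since the truncation is nondecreasing and 1-Lipschitz, it follows that $g^\diamond((z,\tau);(d,-2))\le0$.

Apply Theorem 2.1 to $g$, with tolerance $1/8$. For $x\in S$ with $f(x)\ge-1$, put $t=(f(x)+1)/2\in[0,1]$. Then $((x,f(x)),t)\in W$, and we define

$$(x',\tau'):=\eta\bigl((x,f(x)),t\bigr).$$

By (2.2), $\tau'\le-7/8$ and $g(x',\tau')\le1/8$. Hence $f(x')\le-3/4$.

For $x\in S$ with $f(x)\le-1$, put $x'=x$. The two definitions agree when $f(x)=-1$. Thus $x\mapsto x'$ is continuous on $S$ and fixes $\gamma_0(M_0)$. Composing it with $\gamma$ gives a member of $\Gamma$ on which $f\le-3/4$. This contradicts $c=0$. $\square$

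The choice $\delta=\sqrt\epsilon$, with $\epsilon\downarrow0$, gives the following.

**Corollary 3.1.** *Let $f:E\to\mathbb R$ be Fréchet differentiable, and suppose that $\sup f\circ\gamma_0<c<\infty$. Then there are points $z_j$ with*

$$f(z_j)\to c,\qquad\|f'(z_j)\|\to0 .$$

## 4. TWO SETS WITHOUT A FOCAL POINT

Let $X,Y\subset E$ be nonempty and convex, with $X$ compact and $Y$ bounded. Following [5], put

$$\hat r:=\lim_{\delta\downarrow0}\ \inf_{Y+\delta B}f-\max_Xf .$$

When $Y$ is compact, $\hat r=\min_Yf-\max_Xf$.

**Theorem 4.1.** *Let $\epsilon>0$, and let $f$ be continuous on $\Omega=[X,Y]+\epsilon\operatorname{int}B$. For every $r<\hat r$ there exists $z\in\Omega$ such that*

$$\inf_{x\in X,\ y\in Y}f^\diamond(z;y-x)>r .$$

*In particular, if $f$ is Fréchet differentiable on $\Omega$, then $\langle f'(z),y-x\rangle>r$ for all $x\in X$ and $y\in Y$.*

*Proof.* We use a discrete form of the fixed point argument of [4], with Theorem 2.1 in place of a differential equation.

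Suppose that the conclusion fails. Then (2.1) holds with $D=Y-X$ and $\rho=r$. Choose $\beta\in(0,\epsilon/4)$ with

$$r+\beta<\inf_{Y+2\beta B}f-\max_Xf. \tag{4.1}$$

Let $A=[X,Y]+2\beta B$, and take $\eta$ from Theorem 2.1 with tolerance $\beta$. For a large integer $N$, the map $\eta(\cdot,1/N)$ is defined on all of $A$. Write it as $z\mapsto z+d(z)/N$. Then $d$ is continuous, and

$$d(z)\in Y-X+\beta B,\qquad f(z+d(z)/N)\le f(z)+(r+\beta)/N. \tag{4.2}$$

For each $z\in A$ there is $x\in X$ with $\operatorname{dist}(d(z)+x,Y)<2\beta$, and the same $x$ works near $z$. A partition of unity therefore gives a continuous map $\xi:A\to X$ with $d(z)+\xi(z)\in Y+2\beta B$.

Given $(x_1,\dots,x_N)\in X^N$, define $z_0,y_1,z_1,\dots,y_N,z_N$ successively by

$$z_j=\frac{y_1+\dots+y_j+x_{j+1}+\dots+x_N}{N},\qquad y_j=d(z_{j-1})+\xi(z_{j-1}).$$

Each $z_j$ belongs to the convex set $A$. By Schauder's theorem, the continuous self-map

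$$(x_1,\dots,x_N)\mapsto(\xi(z_0),\dots,\xi(z_{N-1}))$$

of $X^N$ has a fixed point. For that point,

$$z_j-z_{j-1}=(y_j-x_j)/N=d(z_{j-1})/N .$$

Summing (4.2) gives $f(z_N)-f(z_0)\le r+\beta$. Since $z_0\in X$ and $z_N\in Y+2\beta B$, this contradicts (4.1). $\square$

In finite dimensions, the hypotheses of the elementary mean value theorem are enough.

**Corollary 4.1.** *Let $X,Y\subset\mathbb R^n$ be nonempty, compact and convex, and suppose that $[X,Y]$ has interior points. Let $f$ be continuous on $[X,Y]$ and differentiable in its interior. For every $r<\min_Yf-\max_Xf$ there is an interior point $z$ with*

$$\langle f'(z),y-x\rangle>r\quad\text{for all } x\in X,\ y\in Y .$$

*Proof.* Contract $X$ and $Y$ towards an interior point of $[X,Y]$ by a factor $\theta<1$, obtaining $X_\theta$ and $Y_\theta$. Then $[X_\theta,Y_\theta]$ is a compact subset of the interior, and $Y_\theta-X_\theta=\theta(Y-X)$. For $\theta$ near 1, apply Theorem 4.1 to these sets, with $\theta r$ in place of $r$. $\square$

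**Example 4.1.** In $\mathbb R^3$, take the skew segments

$$X=\{(s,0,0):|s|\le1\},\qquad Y=\{(0,s,1):|s|\le1\}.$$

They have no focal point in the sense of [5], because $Y-X$ generates a three-dimensional cone, while no set $Y-p$ does. Let $f$ be differentiable, negative on $X$ and positive on $Y$. Then at some interior point of the tetrahedron $[X,Y]$,

$$\partial_3f>|\partial_1f|+|\partial_2f| .$$

Now let $f$ be Lipschitz near $z$. Its *Michel–Penot derivative* [16] is

$$f^{MP}(z;d):=\sup_{v\in E}\ \limsup_{t\downarrow0}\frac{f(z+tv+td)-f(z+tv)}{t}.$$

This is the support function of a nonempty weak\* compact convex set $\partial^{MP}f(z)$. That set is contained in Clarke's generalized gradient, and it reduces to the Gâteaux derivative whenever the latter exists.

**Corollary 4.2.** *Let $X,Y\subset E$ be nonempty, compact and convex, and let $f$ be Lipschitz near $[X,Y]$. For every $r<\min_Yf-\max_Xf$ and $\epsilon>0$, there are $z\in[X,Y]+\epsilon B$ and $\zeta\in\partial^{MP}f(z)$ such that*

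$$\langle\zeta,y-x\rangle>r\quad\text{for all } x\in X,\ y\in Y .$$

*Proof.* By a construction of Grothendieck (see [13, §1.e]), $X\cup Y$ is a compact subset of some Banach space $E_0$ that is compactly embedded in $E$. Let $f_0$ be the restriction of $f$ to a neighborhood of $[X,Y]$ in $E_0$. We claim that

$$f_0^\diamond(z;d)\le f^{MP}(z;d)\qquad(d\in E_0). \tag{4.3}$$

Let $a=f^{MP}(z;d)$. Let $y_j\to z$ in $E_0$ and $t_j\downarrow0$, and put $s_j=t_j+\|y_j-z\|_{E_0}$. We must show that

$$Q_j:=\bigl(f(y_j+t_jd)-f(y_j)-at_j\bigr)/s_j$$

has nonpositive upper limit. Passing to a subsequence, we may assume that $t_j/s_j\to\theta$ and that $(y_j-z)/s_j\to v$ in $E$. If $\theta=0$, the Lipschitz condition gives $Q_j\to0$. If $\theta>0$, then $y_j=z+t_jv/\theta+o(t_j)$ in $E$. The Lipschitz condition and the definition of $a$ then give $\limsup Q_j\le0$. This proves (4.3).

Theorem 4.1, applied in $E_0$, now yields $z$ as close to $[X,Y]$ as we wish, with

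$$\inf_{d\in Y-X}\ \max_{\zeta\in\partial^{MP}f(z)}\langle\zeta,d\rangle>r .$$

The minimax theorem for bilinear functions provides $\zeta$. $\square$

**Remark 4.1.** In $\mathbb R^n$ we may take $E_0=E$ in (4.3), so that $\operatorname{dist}(0,\partial^{MP}f(z))\le m(z)$. For locally Lipschitz functions on $\mathbb R^n$, Theorem 3.2 therefore gives Palais–Smale sequences for the Michel–Penot subdifferential.

## 5. CHARACTERISTICS OF DIFFERENTIABLE SOLUTIONS

Let $\Omega\subset\mathbb R^n$ be open, and let $F=F(x,a,p)$ be of class $C^1$ on $\Omega\times\mathbb R\times\mathbb R^n$. The equation

$$F(x,u(x),u'(x))=0,\qquad x\in\Omega, \tag{5.1}$$

has the characteristic system

$$\dot x=F_p,\qquad\dot a=\langle p,F_p\rangle,\qquad\dot p=-F_x-F_a\,p. \tag{5.2}$$

The classical derivation of (5.2) differentiates $u$ twice. We shall assume only that $u$ is Fréchet differentiable at every point. Let $\Lambda$ denote the closure, in $\Omega\times\mathbb R^n$, of the graph of $u'$.

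**Theorem 5.1.** *Let $u$ be everywhere differentiable and satisfy (5.1). For each $(x_0,p_0)\in\Lambda$, and in particular for $p_0=u'(x_0)$, there is a solution of (5.2) on an interval about $0$, with initial value $(x_0,u(x_0),p_0)$, such that*

$$a(t)=u(x(t)),\qquad(x(t),p(t))\in\Lambda. \tag{5.3}$$

*If solutions of (5.2) are unique, as when $F$ is $C^2$, then (5.3) holds on the whole maximal interval of existence.*

Thus $p(t)$ is a limit of gradients at points tending to $x(t)$. We do not claim that it equals $u'(x(t))$ where $u'$ is discontinuous.

The proof uses the microsupport of Kashiwara and Schapira [10, §5.1], in one special case. Let $Z\subset\Omega\times\mathbb R$ be closed. Consider the pairs $(w,\psi'(w))$, with $\psi$ smooth near $w$ and $\psi(w)=0$, for which the restriction map

$$\varinjlim_{V\ni w}H^*(V\cap Z)\longrightarrow\varinjlim_{V\ni w}H^*(V\cap Z\cap\{\psi<0\}) \tag{5.4}$$

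is not an isomorphism. Here $H^*$ is sheaf cohomology with rational coefficients. The closure of this set of pairs is the microsupport $SS(Z)$ of the constant sheaf on $Z$.

The involutivity theorem [10, Definition 6.5.1 and Theorem 6.5.4] has the following immediate consequence.

**Theorem (Kashiwara–Schapira).** *Let $G$ be a $C^1$ function near a point $\varpi\in SS(Z)$, vanishing on $SS(Z)$. Then the Hamiltonian vector of $G$ at $\varpi$ belongs to the contingent cone to $SS(Z)$ at $\varpi$.*

The idea of using the microsupport of an epigraph as a subdifferential appears in Vichery [19]. For $C^1$ functions the next proposition is standard. Theorem 3.1 lets us dispense with continuity of the derivative. We write covectors on $\Omega\times\mathbb R$ as $(\xi,\tau)$.

**Proposition 5.1.** *If $u:\Omega\to\mathbb R$ is everywhere differentiable and $Z$ is its epigraph, then*

$$SS(Z)\cap\{\tau>0\}=\{(x,u(x);-\tau p,\tau):(x,p)\in\Lambda,\ \tau>0\}. \tag{5.5}$$

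*Proof.* Let $w=(x,a)$, $\psi(w)=0$ and $\psi'(w)=\tau(-p,1)$ with $\tau>0$. If $a\ne u(x)$, then (5.4) is clearly an isomorphism. Suppose that $a=u(x)$.

Near $w$, the set $\{\psi<0\}$ is the strict subgraph of a smooth function $g$ with $g(x)=a$ and $g'(x)=p$. The point $w$ has a basis of neighborhoods $V=U\times I$, where $U$ is an open ball about $x$ and $I$ is an open interval containing $u(U)$ and $g(U)$. For these neighborhoods, $V\cap Z\cap\{\psi<0\}$ is homeomorphic to $U^-\times[0,1)$, where

$$U^-:=\{y\in U:u(y)<g(y)\}.$$

The left side of (5.4) is the cohomology of a point.

Suppose that $(x,p)\notin\Lambda$. Then the derivative of $f=u-g$ is bounded away from zero near $x$. By Theorem 3.1, there are $\sigma>0$ and $H$ satisfying (3.1). Given $U$, choose $t>0$ and then a smaller ball $U_1$ about $x$ such that

$$H(U_1\times[0,t])\subset U,\qquad f<\sigma t\ \text{ on }U_1 .$$

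The map $H(\cdot,t)$ sends the whole ball $U_1$ into $U^-$, which is therefore nonempty. Moreover, the inclusion $U_1^-\to U^-$ is homotopic in $U^-$ to the restriction of this map, and so is null-homotopic. Hence the right side of (5.4) is the cohomology of a point, and (5.4) is an isomorphism. Since the right side of (5.5) is closed in $\{\tau>0\}$, this proves the inclusion $\subset$.

Conversely, suppose that $u\ge g$ near $x$ for a smooth $g$ with $g(x)=u(x)$. Then $U^-$ is empty for small $U$, so $(x,u(x);-g'(x),1)\in SS(Z)$.

It remains to approximate an arbitrary pair $(x,u'(x))$ by pairs of this kind. Fix $\kappa>0$. For small $s$, differentiability at $x$ shows that

$$y\mapsto u(y)-\langle u'(x),y-x\rangle+\kappa\|y-x\|^2/s$$

attains its minimum over $x+sB$ at an interior point. At that point $u$ is touched from below by a quadratic function whose gradient is within $2\kappa$ of $u'(x)$. Letting $s$ and $\kappa$ tend to zero, and using that $SS(Z)$ is closed and conic, we obtain the inclusion $\supset$. $\square$

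*Proof of Theorem 5.1.* Let $\Sigma$ be the set (5.5), which is locally closed. On $\{\tau>0\}$, the function

$$G(x,a,\xi,\tau):=-\tau F(x,a,-\xi/\tau)$$

is $C^1$, and it vanishes on $\Sigma$ by (5.1) and continuity. Apply the Kashiwara–Schapira theorem to $G$ and to $-G$. The Hamiltonian field of $G$ and its negative are then both contingent to $\Sigma$ at every point. By Nagumo's theorem [17], through each point of $\Sigma$ there passes a curve in $\Sigma$, defined for small times of both signs, that satisfies

$$\dot x=G_\xi,\qquad\dot a=G_\tau,\qquad\dot\xi=-G_x,\qquad\dot\tau=-G_a .$$

Put $p=-\xi/\tau$. Since $F=0$ along the curve, these equations read

$$\dot x=F_p,\qquad\dot a=\langle p,F_p\rangle,\qquad\dot\xi=\tau F_x,\qquad\dot\tau=\tau F_a .$$

They imply (5.2), and (5.3) follows from (5.5). Under uniqueness, the set of times at which (5.3) holds is both open and closed in the maximal interval. $\square$

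When $F$ depends only on $p$, the solutions of (5.2) are unique and straight. We obtain an exact mean value formula.

**Corollary 5.1.** *Let $F\in C^1(\mathbb R^n)$, and let $u$ be everywhere differentiable with $F(u')=0$ on $\Omega$. For $x\in\Omega$, put $v=F'(u'(x))$. Then*

$$u(x+tv)-u(x)=t\langle u'(x),v\rangle$$

*for every real $t$ such that $[x,x+tv]\subset\Omega$.*

## 6. THREE COUNTEREXAMPLES

**Example 6.1.** *Proximal subgradients do not give continuous selections.* Let $f(x_1,x_2)=|x_1|-|x_2|$. Every proximal subgradient of $f$ has norm at least 1, so the proximal analogue of (2.1) holds with $D=B$ and $\rho=-1$.

For small $t>0$ and $\epsilon<1$, a map satisfying (2.2) would carry the segment from $(0,-1)$ to $(0,1)$ into $\{f<0\}$, with its ends in different components of that set. This is impossible. Thus the hypotheses of [5], which suffice for a single base point, do not suffice here.

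**Example 6.2.** *There may be no critical point.* On $\mathbb R^2$, put

$$f(x,y)=y\,\frac{y^2-x^4}{y^2+x^4},\qquad f(0,0)=0 .$$

Since $|f(x,y)-y|\le x^2$, the function is differentiable everywhere, and $f_y=1$ on the line $x=0$.

For $x\ne0$, write $s=y/x^2$ and $g(s)=s(s^2-1)/(s^2+1)$. Then $f=x^2g(s)$ and $f_y=g'(s)$. The zeros of $g$ are simple, so $f_y=0$ implies $f_x=2xg(s)\ne0$. Hence $f$ has no critical point.

We have $f(\pm1,1/2)<0$. Every path between these two points meets the boundary of $\{x>0,\ 0<y<x^2\}$, where $f=0$. Along the parabola $y=x^2/2$ we have $f\le0$. The mountain pass level is therefore $0$.

Since $g'\to1$ at infinity, $s$ is bounded and $g(s)$ is bounded away from zero wherever $|g'(s)|$ is small. It follows that every Palais–Smale sequence at level $0$ converges to the origin. Even compactness of these sequences thus fails to turn Corollary 3.1 into an existence theorem for critical points.

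**Example 6.3.** *Corollary 3.1 fails for Lipschitz, Gâteaux differentiable functions on Hilbert space.* Let $E=L^2(\mathbb R)\oplus\mathbb R$ and $p=(0,1)$. Take a smooth, compactly supported $\phi$ of norm 1 in $L^2$, and a small $\beta>0$. For $r>0$, put

$$w(r)=2^{-1/2}\bigl(\phi(\cdot-\beta\log r),\,1\bigr).$$

These are unit vectors with $\|w'(r)\|\le C\beta/r$, and $w(r)\to p/\sqrt2$ weakly as $r\downarrow0$.

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 near 0, vanishes on $[1/20,\infty)$, and satisfies $\chi'\le-10$ wherever $1/2\le\chi\le9/10$. Let $\alpha(z)$ be the angle between $z$ and $w(\|z\|)$, and define

$$f(z)=\langle p,z\rangle-\|z\|\chi(\alpha(z)),\qquad f(0)=0 .$$

This function is Lipschitz, and $C^1$ away from 0. On each ray from 0 it coincides with $\langle p,\cdot\rangle$ near 0, by the weak convergence. Its Gâteaux derivative at 0 is therefore $p$.

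Where $\alpha\ge1/20$, we have $f'=p$. Where $\alpha<1/20$, the ratio $\langle p,z\rangle/\|z\|$ lies between $0.65$ and $0.76$, and there are two cases.

- If $\chi(\alpha)\in[1/2,9/10]$, the derivative of $f$ along the sphere, in the direction of increasing $\alpha$, is at least 9.
- Otherwise the radial derivative, which equals $\langle p,z\rangle/\|z\|-\chi(\alpha)+O(\beta)$, has modulus at least $1/10$ for small $\beta$.

Thus $\|f'\|\ge1/10$ everywhere.

Nevertheless, $f$ is negative at $w(1)$ and at $-p$, and every path between these points meets $\{\alpha=1/20\}\cup\{0\}$, where $f\ge0$. Along the curve $r\mapsto rw(r)$ and the segment $[0,-p]$ we have $f\le0$. So $0$ is a mountain pass level with no Palais–Smale sequence.
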